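# Optimal Alignment of Correlated Concepts: Sharp Label Complexity without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpretable concepts can be learned from few labels by aligning them with pretrained causal representations. The finite-sample guarantee of Fokkema, van Erven and Magliacane (2025) for this task uses the Group Lasso and requires nearly uncorrelated representations. We replace it with a guarantee that holds whenever the alignment is identifiable. Our estimator compares variables two at a time by least squares, has no tuning parameters and runs in polynomial time. For each concept, its estimation error and the signal strength it needs are minimax optimal on every design, up to universal constants. For the whole permutation, we determine the worst-case recovery threshold with its sharp constant, for all feature dimensions and correlation levels. We also show that no choice of regularization lets the Group Lasso match these guarantees.

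## 1 Introduction

Concept bottleneck models (Koh et al., 2020) route their predictions through interpretable concepts, which are costly to annotate. Fokkema et al. (2025) reduce this cost by first applying causal representation learning (CRL) to unlabelled data. Labels are then needed only to find the permutation that pairs $d$ learned variables with $d$ concepts, and to fit a $p$-parameter transformation for each pair.

Their main theorem bounds the error of the Group Lasso on this problem. Let $S$ be the number of labels times the signal-to-noise ratio of one label. The theorem recovers the permutation with probability $1-\delta$ once $S$ is a large multiple of $p+\log(d/\delta)$. It needs an incoherence condition that keeps the largest canonical correlation $\rho$ between two variables below $1/7$. The authors name stronger correlations and imperfect disentanglement as directions for further theory.

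In this paper, we assume only that $\rho<1$, which is necessary. We estimate each transformation from $n$ labels, at noise level $\sigma$, with error of order

$$
\frac{\sigma}{\sqrt n}\sqrt{p+\frac{\log(d/\delta)}{1-\rho}}
$$

(Thm. 2). This is optimal on every design (Thm. 5). We recover the permutation as soon as

$$
S\ \ge\ \frac{2\log(d^2/\delta)}{1-\rho}+2\sqrt{\frac{p\log(d^2/\delta)}{1-\rho^2}}
$$

(Thm. 3), so the dependence on $p$ drops to $\sqrt p$. Each of the two leading constants is sharp where its term dominates, and we also find the exact threshold between these regimes (Thm. 6).

The recovery guarantees extend to imperfect disentanglement, up to the largest misspecification that any method can tolerate (Cor. 4). A new estimator is needed for these results: on some designs, the Group Lasso takes order $\sqrt p$ times more labels to reach the same accuracy, even with the best tuning (Prop. 7).

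## 2 Related Work

The closest work is Fokkema et al. (2025), whose model we adopt and whose proof builds on Lounici et al. (2011). Finite-sample results for CRL itself, such as Lee et al. (2026), concern the preceding, unsupervised stage.

Consistency under $\rho<1$ is not new. With a single active group, this inequality implies the irrepresentable condition of Bach (2008). Other sufficient conditions for group selection under dependence appear in Ben-Haim and Eldar (2011) and Zhang et al. (2026). For orthogonal groups, Butucea et al. (2023) obtain the optimal selection rate $\log d+\sqrt{p\log d}$. For scalar covariates with random dependent designs, optimal selection is studied by Gao and Aragam (2025). Huang et al. (2016) and Lodhi and Bajwa (2018) bound the error of subspace classifiers through principal angles. Our contribution is to determine how group dimension and correlation interact in the minimax sense, on each design, and to find the sharp constant for the permutation.

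Permutation recovery has been studied in feature matching (Collier and Dalalyan, 2016) and planted matching. The Gaussian planted matching threshold $4\log d$ (Dai et al., 2023) agrees with our case $p=1$, $\rho=0$. We follow Shahi et al. (2018), who match samples to known distributions, in using cycles for the upper bound and a second moment over transpositions for the lower bound. In our problem each hypothesis contains an unknown $p$-dimensional parameter, and maximizing the likelihood over it can be suboptimal.

Building estimators from pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006). Gao et al. (2023) use a tournament, with a different score, to improve on best subset selection. The linear program that we use to combine comparisons is adapted from the popular mixed matchings of Kavitha et al. (2011).

## 3 Framework and Main Definitions

Let $d\ge2$. Applying a feature map to $n$ observations of the $j$-th learned variable gives a matrix $\Phi_j\in\mathbb R^{n\times p}$. We treat the design $\Phi=[\Phi_1,\dots,\Phi_d]$ as fixed and write $\hat\Sigma_{jk}=\Phi_j^\top\Phi_k/n$. Following Fokkema et al., the columns are centered and $\hat\Sigma_{jj}=I$. The labels for concept $i$ are

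$$
\mathbf C_i=\Phi\beta_i^\star+\boldsymbol\epsilon_i,\qquad \boldsymbol\epsilon_i\sim\mathcal N(0,\sigma^2I_n).
$$

A vector $\beta\in\mathbb R^{pd}$ consists of groups $\beta^1,\dots,\beta^d\in\mathbb R^p$, and $\beta_i^\star$ vanishes outside group $\pi(i)$ for an unknown permutation $\pi$. We set

$$
\|\beta\|_{2,\infty}=\max_j\|\beta^j\|,\qquad S_i=n\|\beta_i^\star\|^2/\sigma^2 .
$$

**The previous guarantee.** Fokkema et al. assume that, for some $a>1$ and all $j\ne k$, the diagonal entries of $\hat\Sigma_{jk}$ are at most $1/(14a)$ in absolute value and the others at most $1/(14ap)$. Put $\ell=\log(d/\delta)$ and $c=1+24/(7(a-1))$. With the smallest regularization they allow, their estimator satisfies

$$
\|\hat\beta_i-\beta_i^\star\|_{2,\infty}\le\frac{8c\sigma}{\sqrt n}\sqrt{p+\sqrt{8p\ell}+8\ell}\tag{1}
$$

with probability at least $1-\delta/d$. On this event it identifies $\pi(i)$ if

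$$
S_i>256c^2\big(p+\sqrt{8p\ell}+8\ell\big).\tag{2}
$$

**Measures of dependence.** The singular values of $\hat\Sigma_{jk}$ are the *canonical correlations* of the pair $(j,k)$. We make one assumption on the design throughout.

**Assumption A.** $\rho:=\max_{j\ne k}\|\hat\Sigma_{jk}\|_{\rm op}<1$.

If it fails, two column spaces share a nonzero vector, and a concept with that mean cannot be attributed to either variable. The assumption requires $n>2p$ but permits $n\ll pd$. The incoherence condition above implies $\rho\le1/(7a)<1/7$.

We also use the largest total variance inflation of a pair, and a corresponding effective dimension:

$$
V=\max_{j\ne k}\operatorname{tr}\big[(I-\hat\Sigma_{jk}\hat\Sigma_{kj})^{-1}\big],\qquad r=(1-\rho^2)V\in[1,p].
$$

**The threshold function.** With $s=\sqrt{1-\rho^2}$, define

$$
\mathcal E_{r,\rho}(S)=\sup_{0\le u<s}\left\{\frac{u(s-u)}{2(1-u^2)}\,S+\frac r2\log(1-u^2)\right\}.\tag{3}
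$$

**Lemma 1.** *For $r\ge1$ and $\rho\in[0,1)$, the function $\mathcal E_{r,\rho}$ is a convex increasing bijection of $[0,\infty)$. Its inverse $\Psi_{r,\rho}$ is nondecreasing in $r$ and $\rho$, and*

$$
\max\left\{\frac{4L}{1-\rho},\sqrt{\frac{8rL}{1-\rho^2}}\right\}\le\Psi_{r,\rho}(L)\le\frac{4L}{1-\rho}+\sqrt{\frac{8rL}{1-\rho^2}}.\tag{4}
$$

## 4 Alignment Learning with Pairwise Least Squares

This section gives the estimator and its guarantees. Proofs are in App. A.

**Method.** For each concept $i$ and each pair $j\ne k$, regress $\mathbf C_i$ on $[\Phi_j,\Phi_k]$ by ordinary least squares. If the two blocks of fitted coefficients are $v$ and $w$, set

$$
D_i(j,k)=\|v\|^2-\|w\|^2,\qquad D_i(j,j)=0.
$$

A positive value is a vote for $j$ against $k$. Comparing coefficients, instead of residuals, gives extra weight to the directions in which the two variables are hardest to tell apart.

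The votes are antisymmetric but need not be transitive, so they do not directly define an assignment problem. We instead look for a permutation that beats every other permutation in total votes. Let $\mathcal B$ be the set of doubly stochastic $d\times d$ matrices, and for $X,X'\in\mathcal B$ put

$$
F(X,X')=\sum_{i,j,k}X_{ij}X'_{ik}D_i(j,k).
$$

> **Algorithm 1** (alignment by pairwise least squares)
>
> 1. Compute $D_i(j,k)$ for all $i,j,k$.
> 2. For each $i$, choose $\hat J_i\in\arg\max_j\min_{k\ne j}D_i(j,k)$.
> 3. Let $\hat\beta_i$ equal $\Phi_{\hat J_i}^\top\mathbf C_i/n$ on group $\hat J_i$ and zero elsewhere.
> 4. Choose $\hat X\in\arg\max_{X\in\mathcal B}\min_{X'\in\mathcal B}F(X,X')$.
> 5. Choose a permutation $\hat\pi$ that maximizes $\sum_i\hat X_{i\hat\pi(i)}$.

By duality for the inner minimum, Step 4 amounts to maximizing $\sum_ix_i+\sum_ky_k$ over $X\in\mathcal B$ and $x,y\in\mathbb R^d$, subject to $x_i+y_k\le\sum_jX_{ij}D_i(j,k)$ for all $i,k$. This is a linear program in $d^2+2d$ variables. The algorithm therefore runs in polynomial time. It uses no knowledge of $\sigma$, $\delta$ or the signal strengths.

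**Theoretical Analysis.** Our first theorem replaces (1) and (2).

**Theorem 2.** *Let $\delta\in(0,1)$ and $L=\log(2d^2/\delta)$. For each $i$, with probability at least $1-\delta/d$,*

$$
\|\hat\beta_i-\beta_i^\star\|_{2,\infty}\le\frac{\sigma}{\sqrt n}\left(2\sqrt p+4\sqrt{\frac{L}{1-\rho}}\right).\tag{5}
$$

*On the same event, $\hat J_i=\pi(i)$ provided that $S_i\ge\Psi_{r,\rho}(L)$. In particular, it suffices that*

$$
S_i\ge\frac{4L}{1-\rho}+\sqrt{8VL}.\tag{6}
$$

Correlation does not affect the order of (5) until $1-\rho$ falls below $L/p$.

Both conclusions are also stronger than the previous ones wherever those apply. There $\rho<1/7$, and always $L\le3\ell$. So (5) is at most $\sigma\sqrt{11(p+8\ell)/n}$, which is less than half of (1). The right side of (6) is at most $14\ell+5\sqrt{p\ell}$, which is smaller than (2) by an unbounded factor as $p/\ell\to\infty$.

A union bound over the concepts now recovers $\pi$ with probability $1-\delta$, under any dependence between their noise vectors. For independent noise, Steps 4 and 5 halve the logarithm.

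**Theorem 3.** *Suppose that $\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_d$ are independent. Let $\delta\in(0,1/4]$ and $L_0=\frac12\log(d^2/\delta)$. If $\min_iS_i\ge\Psi_{r,\rho}(L_0)$, then $\hat\pi=\pi$ with probability at least $1-\delta$.*

In terms of labels, with $\beta_{\min}=\min_i\|\beta_i^\star\|$, it is enough that

$$
n\ge\frac{2\sigma^2}{\beta_{\min}^2}\left(\frac{\log(d^2/\delta)}{1-\rho}+\sqrt{V\log(d^2/\delta)}\right).
$$

A concept may fail to lie in the feature space of its variable, either because the representation is entangled or because the feature map is too small. Recovery is still possible.

**Corollary 4.** *Let $\theta=\arccos\rho$ and $0\le\alpha<\theta/2$. Suppose that $\mathbf C_i=\mathbf m_i+\boldsymbol\epsilon_i$, where $\mathbf m_i$ is any nonzero vector at angle at most $\alpha$ from the column space of $\Phi_{\pi(i)}$. Put $S_i=\|\mathbf m_i\|^2/\sigma^2$. Then the recovery guarantees for $\hat J_i$ and $\hat\pi$ hold with $\Psi_{r,\cos(\theta-2\alpha)}$ in place of $\Psi_{r,\rho}$.*

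The range of $\alpha$ cannot be enlarged. The bisector of the two closest directions in different column spaces is within angle $\theta/2$ of both.

## 5 Lower Bounds for Alignment Learning

We now show that these guarantees are optimal. Competing estimators may know $\Phi$, $\sigma$, $\delta$ and any assumed lower bound on the signal strength. Proofs are in App. B.

**Every Design.** Both parts of Theorem 2 are tight for each fixed $\Phi$.

**Theorem 5.** *Fix a design satisfying Assumption A. Let $\delta\in(0,1/32]$ and $L=\log(2d^2/\delta)$.*

*(a) If an estimator finds $\pi(i)$ from $\mathbf C_i$ with probability at least $1-\delta/d$ whenever $S_i\ge S$, then $S$ is at least $1/11$ times the right side of (6).*

*(b) Suppose that an estimator based on $\mathbf C_i$ has $(2,\infty)$-error at most $\sigma R/\sqrt n$ with probability at least $1-\delta/d$, for every $\beta_i^\star$ supported on one group. Then $\sigma R/\sqrt n$ is at least $1/15$ times the right side of (5).*

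**The Sharp Threshold.** Take the noise vectors to be independent. Let $S^*(\Phi,\delta)$ be the infimum of those $S$ for which some estimator recovers $\pi$ with probability at least $1-\delta$ whenever $\min_iS_i\ge S$.

**Theorem 6.** *There is a universal constant $K$ such that the following holds. Let $\bar\rho\in[0,1)$, $\delta\in(0,1/4]$ and $L_0=\frac12\log(d^2/\delta)$.*

*(a) Every design with $\rho\le\bar\rho$ has $S^*(\Phi,\delta)\le\Psi_{p,\bar\rho}(L_0)$.*

*(b) If $\kappa\ge1$ and all canonical correlations of all pairs lie in $[1-\kappa(1-\bar\rho),\bar\rho]$, then*

$$
S^*(\Phi,\delta)\ge\frac1\kappa\left(1-\frac{K\log(1+L_0)}{L_0}\right)\Psi_{p,\bar\rho}(L_0).
$$

*(c) Designs as in (b) exist with $\kappa=1$ if $n>pd$. They exist with $\kappa=(1+\eta)/(1-\eta)$ if $0<\eta\le\bar\rho$ and $n\ge40(p+\log d)/\eta^2$.*

Hence, for $n>pd$ and as $d/\delta\to\infty$,

$$
\sup_{\Phi:\ \rho\le\bar\rho}S^*(\Phi,\delta)=(1+o(1))\,\Psi_{p,\bar\rho}\big(\tfrac12\log(d^2/\delta)\big),
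$$

uniformly in $p$ and $\bar\rho$, and Algorithm 1 attains this threshold. If $\bar\rho$ is bounded away from zero, the same holds as soon as $n/(p+\log d)\to\infty$. For fixed $\delta$, (4) shows that the threshold is asymptotic to

$$
\frac{4\log d}{1-\bar\rho}\quad\text{if }p(1-\bar\rho)\ll\log d,\qquad\qquad\sqrt{\frac{8p\log d}{1-\bar\rho^2}}\quad\text{if }p(1-\bar\rho)\gg\log d .
$$

**Standard Estimators.** Theorem 2 cannot be obtained by a better analysis of the Group Lasso, which minimizes

$$
\tfrac1n\|\mathbf C_i-\Phi\beta\|^2+\lambda\sqrt p\sum_j\|\beta^j\|.
$$

It also fails for best subset selection, which fits each group separately and keeps the one with the smallest residual.

**Proposition 7.** *Let $d=2$, let $p$ be odd, and let $n>2p$. There are designs with $1-\rho^2=1/p$ such that, as $p\to\infty$:*

*(a) For some $\beta_i^\star$, with probability tending to one, every Group Lasso solution for every $\lambda\ge0$ has $(2,\infty)$-error greater than $\sigma p^{3/4}/(11\sqrt n)$.*

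*(b) For some $\beta_i^\star$, best subset selection has $(2,\infty)$-error at least $\sigma p^{3/4}/\sqrt n$ with limiting probability greater than $1/5$.*

On these designs, (5) is $O(\sigma\sqrt{p/n})$ at any fixed confidence level.

## 6 Conclusions and Discussion

Aligning concepts with causal representations requires no incoherence condition. Up to universal constants, the signal strength needed to identify a concept depends on the design only through $\rho$ and $V$. Both can be computed before any annotation. Pairwise least squares attains this rate, the optimal estimation error and the exact worst-case threshold for the permutation.

Our analysis assumes Gaussian noise and equal group sizes, and we do not report experiments. The sharp constant is proved in the worst case and for designs with nearly equal canonical correlations. Finding it for every design remains open, as does a comparable theory for binary concepts.

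## A Proofs for Alignment Learning with Pairwise Least Squares

In all proofs we rescale to $U_j=\Phi_j/\sqrt n$ and $Y_i=\mathbf C_i/\sigma$. Then $U_j^\top U_j=I$ and $Y_i=\mu_i+\xi_i$, with $\xi_i$ standard Gaussian and $\|\mu_i\|^2=S_i$. Coefficients are multiplied by $\sqrt n/\sigma$ and votes by $n/\sigma^2$, so $\hat J_i$ and $\hat\pi$ are unchanged. Write $s=\sqrt{1-\rho^2}=\sin\theta$.

For a pair $j\ne k$, the singular value decomposition gives orthonormal bases $(e_t)_{t\le p}$ and $(f_t)_{t\le p}$ of the two column spaces with $\langle e_t,f_{t'}\rangle=\rho_t\mathbf 1\{t=t'\}$ and $0\le\rho_t\le\rho$. Put $s_t=\sqrt{1-\rho_t^2}$ and write $f_t=\rho_te_t+s_te_t'$. The $2p$ vectors $e_t,e'_t$ are orthonormal, and

$$
s_t\ge s,\qquad\sum_ts^2/s_t^2\le r.\tag{7}
$$

**Proof of Lemma 1.** For $S>0$, the expression in (3) vanishes at $u=0$, has positive derivative there, and is negative near $u=s$. Its supremum is therefore positive and attained at an interior stationary point.

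For $0\le u<s$ we have

$$
\frac{u(s-u)}{1-u^2}\le\min\Big\{\frac{1-\rho}2,\ us\Big\}.
$$

The first bound rearranges to $(\sqrt{1-\rho}-u\sqrt{1+\rho})^2\ge0$, and the second follows from $su\le1$. Together with $\log(1-u^2)\le-u^2$, they give

$$
\mathcal E_{r,\rho}(S)\le\min\{(1-\rho)S/4,\ s^2S^2/(8r)\}.
$$

Thus $\mathcal E_{r,\rho}$ is finite and tends to zero at zero. It is convex as a supremum of affine functions, and positive for $S>0$, so it is an increasing bijection. The last display is the lower bound in (4). Monotonicity in $r$ and $\rho$ is immediate from (3).

For the upper bound, let $L>0$, $B=\sqrt{8rL}/s$, $S=4L/(1-\rho)+B$ and $u=4L/(sS)$. Then $u<(1-\rho)/s\le s$. Since $\log(1-u^2)\ge-u^2/(1-u^2)$, we have $\mathcal E_{r,\rho}(S)\ge L$ provided that

$$
u(s-u)S-ru^2\ge2L(1-u^2).
$$

For our choice of $u$, this is equivalent to

$$
\big((1-\rho)S-4L\big)\big((1+\rho)S-4L\big)\ge8rL.
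$$

The two factors are at least $(1-\rho)B$ and $(1+\rho)B$, whose product is $8rL$. ∎

The next lemma controls a single vote. It allows a misspecified mean, so that it also covers Corollary 4.

**Lemma 8.** *Let $0\le\alpha<\theta/2$ and $\gamma=\sin(\theta-2\alpha)$. Let $Y\sim\mathcal N(\mu,I)$, with $\mu$ at angle at most $\alpha$ from the column space of $U_j$. Let $D(Y)$ be its vote for $j$ against $k\ne j$. For $0\le u<1$,*

$$
\mathbb E\,e^{-usD(Y)/2}\le\exp\left(-\frac{u(\gamma-u)}{2(1-u^2)}\|\mu\|^2-\frac r2\log(1-u^2)\right).\tag{8}
$$

*Equality holds if $\alpha=0$ and $\rho_1=\dots=\rho_p=\rho$.*

*Proof.* For $y\in\mathbb R^n$, put $x_t=\langle y,e_t\rangle$ and $x'_t=\langle y,e'_t\rangle$. The least squares coefficients of $e_t$ and $f_t$ are $x_t-\rho_tx_t'/s_t$ and $x_t'/s_t$. An orthogonal change of basis within a group preserves the norm of its coefficients, so

$$
D(y)=\sum_t\Big(x_t^2-x_t'^2-\frac{2\rho_t}{s_t}x_tx_t'\Big).\tag{9}
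$$

Write $sD(y)=y^\top Hy$ with $H$ symmetric. By (9), the nonzero eigenvalues of $H$ are $\pm s/s_t$, and these lie in $[-1,1]$.

Let $\alpha'\le\alpha$ be the angle between $\mu$ and the column space of $U_j$. For $y=\mu$ we have $\|x\|=\|\mu\|\cos\alpha'$ and $\|x'\|\le\|\mu\|\sin\alpha'$. Since $\rho_t/s_t\le\cot\theta$, Cauchy–Schwarz gives

$$
\mu^\top H\mu\ge\|\mu\|^2(\sin\theta\cos2\alpha'-\cos\theta\sin2\alpha')\ge\gamma\|\mu\|^2.\tag{10}
$$

Let $h_l$ be the eigenvalues of $H$, and let $\mu_{(l)}$ be the coordinates of $\mu$ in its eigenbasis. Gaussian integration yields

$$
\mathbb E\,e^{-uY^\top HY/2}=\prod_t\Big(1-\frac{u^2s^2}{s_t^2}\Big)^{-1/2}\exp\Big(-\frac12\sum_l\frac{uh_l}{1+uh_l}\mu_{(l)}^2\Big).
$$

By concavity, $\log(1-wu^2)\ge w\log(1-u^2)$ for $w\in[0,1]$. With (7), this bounds the product by $(1-u^2)^{-r/2}$. The concave function $h\mapsto uh/(1+uh)$ lies above its chord on $[-1,1]$, which is $(uh-u^2)/(1-u^2)$. With (10), the sum is therefore at least $u(\gamma-u)\|\mu\|^2/(1-u^2)$. This proves (8).

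In the stated special case, $r=p$ and $\mu$ lies in the span of the eigenvectors with eigenvalues $\pm1$. Every step is then an equality. ∎

Suppose that $S_i\ge\Psi_{r,\rho}(L')$ for some $L'>0$. Take $\alpha=0$ and the $u\in(0,s)$ that attains (3) at $S=\Psi_{r,\rho}(L')$. Lemma 8 gives

$$
\mathbb E\,e^{-usD_i(\pi(i),k)/2}\le e^{-L'}\qquad\text{for all }k\ne\pi(i),\tag{11}
$$

where $u$ depends on neither $i$ nor $k$.

**Proof of Theorem 2.** By Gaussian concentration, the event

$$
\max_j\|U_j^\top\xi_i\|\le\sqrt p+\sqrt{2L}
$$

fails with probability at most $de^{-L}=\delta/(2d)$. We work on this event. Whenever $\hat J_i=\pi(i)$, the rescaled error is $\|U_{\pi(i)}^\top\xi_i\|$, so (5) holds.

Suppose first that $S_i\ge\Psi_{r,\rho}(L)$. By (11) and Markov's inequality, all votes $D_i(\pi(i),k)$ with $k\ne\pi(i)$ are positive, except with probability at most $\delta/(2d)$. The minimum in Step 2 is then positive for $j=\pi(i)$ and, by antisymmetry, negative for every other $j$. Hence $\hat J_i=\pi(i)$.

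It remains to bound the error when $S_i<\Psi_{r,\rho}(L)$ and $\hat J_i\ne\pi(i)$. The rescaled error is then

$$
\max\{\|\mu_i\|,\|U_{\hat J_i}^\top Y_i\|\}\le\sqrt{S_i}+\sqrt p+\sqrt{2L}.
$$

By (4), $r\le p$ and $1-\rho^2\ge1-\rho$,

$$
S_i\le\frac{4L}{1-\rho}+\sqrt{\frac{8pL}{1-\rho}}\le\left(2\sqrt{\frac L{1-\rho}}+\sqrt{\frac p2}\right)^2.
$$

Combining the two displays gives (5). Finally, (6) suffices by (4). ∎

**Proof of Theorem 3.** Relabel the concepts so that $\pi$ is the identity. The score of a cycle $(i_1,\dots,i_m)$ of length $m\ge2$ is $\sum_{l=1}^mD_{i_l}(i_l,i_{l+1})$, where $i_{m+1}=i_1$. Its terms involve different concepts and are independent. By (11), the score is nonpositive with probability at most $e^{-mL_0}$.

There are at most $d^m/m$ cycles of length $m$, and $de^{-L_0}=\sqrt\delta\le1/2$. So all cycles have positive score, except with probability at most

$$
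\sum_{m\ge2}\frac{\delta^{m/2}}m\le\frac{\delta}{2(1-\sqrt\delta)}\le\delta .
$$

On this event, cycle decomposition gives $F(I,P)>0$ for every permutation matrix $P\ne I$, while $F(I,I)=0$. By Birkhoff's theorem, $F(I,X)>0$ for all $X\in\mathcal B\setminus\{I\}$. Thus $\min_{X'}F(I,X')=0$, whereas every $X\ne I$ has

$$
\min_{X'}F(X,X')\le F(X,I)=-F(I,X)<0 .
$$

Therefore $\hat X=I$ and $\hat\pi=\pi$. ∎

**Proof of Corollary 4.** Since $\sqrt{1-\cos^2(\theta-2\alpha)}=\gamma$, Lemma 8 gives (11) whenever $S_i\ge\Psi_{r,\cos(\theta-2\alpha)}(L')$, with a common $u\in(0,\gamma)$. The two recovery arguments above use the means only through (11). ∎

## B Proofs of the Lower Bounds

For a pair $j\ne k$, let $X_t$ and $Z_t$ be the coordinates of an observation along the unit vectors proportional to $e_t+f_t$ and $e_t-f_t$. In these coordinates,

$$
e_t=(a_t,b_t),\qquad f_t=(a_t,-b_t),\qquad a_t=\sqrt{\tfrac{1+\rho_t}2},\quad b_t=\sqrt{\tfrac{1-\rho_t}2}.\tag{12}
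$$

For a mean in either column space, the remaining $n-2p$ coordinates are independent noise.

### B.1 Every design

**Proof of Theorem 5.** Put $L_1=\log(d/(4\delta))$. Since $\delta\le1/32$, we have $L\le2L_1$.

(a) Any test between distributions $Q_+$ and $Q_-$ has maximal error at least $\frac14e^{-\mathrm{KL}(Q_+\|Q_-)}$ (Tsybakov, 2009, Thm. 2.2). Suppose that $Q_+$ and $Q_-$ are mixtures over means of squared norm $S$ in the column spaces of $U_j$ and $U_k$, respectively. The assumed estimator then forces $\mathrm{KL}(Q_+\|Q_-)\ge L_1$.

First choose a pair and an index with $\rho_t=\rho$, and take the means $\sqrt S e_t$ and $\sqrt S f_t$. The divergence is $S(1-\rho)$, so $S\ge L_1/(1-\rho)$.

Next choose a pair with $\sum_ts_t^{-2}=V$, and put $v_t=S/(Vs_t^2)$, so that $\sum_tv_t=S$. With independent uniform signs $\omega_t$, take the random means $\sum_t\omega_t\sqrt{v_t}\,e_t$ and $\sum_t\omega_t\sqrt{v_t}\,f_t$. Both mixtures are products over $t$ in the coordinates (12). Lemma 9 in App. C gives

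$$
\mathrm{KL}(Q_+\|Q_-)\le\sum_t2v_t^2a_t^2b_t^2=\frac12\sum_tv_t^2s_t^2=\frac{S^2}{2V}.
$$

Hence $S\ge\sqrt{2VL_1}$. The right side of (6) is therefore at most $(8+2\sqrt2)S<11S$.

(b) If $S_i>4R^2$, an estimate with rescaled error at most $R$ has its largest group at $\pi(i)$. The first bound in (a) thus gives $4R^2\ge L_1/(1-\rho)$.

Now fix the active group and give its rescaled coefficient the prior $\mathcal N(0,\tau I_p)$. The posterior is Gaussian with covariance $\frac\tau{1+\tau}I_p$. By Anderson's inequality, the ball of radius $R$ with the largest posterior mass is centered at the posterior mean. Letting $\tau\to\infty$ shows that $\mathbb P(\chi_p^2>R^2)\le\delta/d\le1/64$. On the other hand, the Paley–Zygmund inequality gives

$$
\mathbb P(\chi^2_p>p/2)\ge\frac{p^2}{4(p^2+2p)}\ge\frac1{12}.
$$

So $R^2\ge p/2$. Altogether, $2\sqrt p+4\sqrt{L/(1-\rho)}\le10\sqrt2\,R<15R$. ∎

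### B.2 The sharp threshold

**Proof of Theorem 6.** Part (a) follows from Theorem 3 and Lemma 1.

(b) Fix $S>0$. Draw $\pi$ uniformly and set $\mu_i=\sqrt S\,U_{\pi(i)}\omega_i$, where the $\omega_i$ are independent and uniform on the unit sphere of $\mathbb R^p$. Given $\pi(i)=j$, the law $Q_j$ of $Y_i$ has density

$$
g_j(y)=e^{-S/2}\,\mathbb E_\omega\cosh\big(\sqrt S\langle\omega,U_j^\top y\rangle\big)
$$

with respect to the standard Gaussian. This is a strictly increasing function of $\|U_j^\top y\|$, and the function is the same for every $j$.

*Step 1: one comparison.* Put $\Lambda=\mathcal E_{p,\bar\rho}(\kappa S)$ and $q=c_0(1+\Lambda)^{-4}e^{-\Lambda}$, with $c_0$ from Lemma 10 in App. C. We claim that

$$
Q_j(g_k>g_j)\ge q\qquad\text{for all }j\ne k.\tag{13}
$$

The reflection $Z\mapsto-Z$ in (12) exchanges $Q_j$ and $Q_k$, and ties have probability zero. So the left side of (13) is the Bayes error for testing $Q_j$ against $Q_k$ with equal priors.

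Compare this with a reference problem of the same form, with signal strength $\kappa S$ and all canonical correlations equal to $\bar\rho$. Let $\bar a,\bar b$ be its constants in (12). By hypothesis, $a_t\le\sqrt\kappa\,\bar a$ and $b_t\le\sqrt\kappa\,\bar b$. We can therefore simulate our problem from the reference problem: multiply each coordinate by the appropriate factor $w\in[0,1]$ and add independent $\mathcal N(0,1-w^2)$ noise. This operation is the same under both hypotheses, so our Bayes error is at least the reference one.

In the reference problem, with $\bar s=\sqrt{1-\bar\rho^2}$, equation (9) gives

$$
\|U_j^\top y\|^2-\|U_k^\top y\|^2=\bar s^2D(y).
$$

Its Bayes error is thus the average over $\omega$ of $\mathbb P(D<0\mid\omega)$ under hypothesis $j$. Fix $\omega$, let $u$ be the interior maximizer defining $\Lambda$, and put $W=u\bar sD/2$. The equality case of Lemma 8 gives $\mathbb Ee^{-W}=e^{-\Lambda}$. Stationarity in $u$ gives $\mathbb E[We^{-W}]=0$. Lemma 10 now proves (13).

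*Step 2: transpositions.* The Bayes estimator of $\pi$ maximizes $\prod_ig_{\pi(i)}(Y_i)$. Condition on $\pi$ and relabel so that it is the identity. The laws $Q_j$ have no atoms, so by (13) we may choose events

$$
A_{jk}\subseteq\{g_k(Y_j)>g_j(Y_j)\}
$$

that depend only on $Y_j$ and have probability exactly $q$. On $A_{jk}\cap A_{kj}$, exchanging $j$ and $k$ strictly increases the likelihood, so the Bayes estimator fails.

Let $N=\sum_{j<k}\mathbf 1_{A_{jk}\cap A_{kj}}$, $m=\mathbb EN=\binom d2q^2$ and $y=(d-1)q$. Terms for disjoint pairs are independent. Two terms whose pairs share one index both equal one with probability at most $q^3$. Therefore

$$
\mathbb EN^2\le m+m^2+2(d-2)qm.
$$

Since $m\ge y^2/2$, Cauchy–Schwarz yields

$$
\mathbb P(N>0)\ge\frac{m}{1+2y+m}\ge\Big(\frac y{y+2}\Big)^2.\tag{14}
$$

This is a lower bound on the worst-case error of every estimator.

*Step 3: the choice of $S$.* Let $x=1-K\log(1+L_0)/L_0$. There is nothing to prove if $x\le0$. Otherwise take $S=x\Psi_{p,\bar\rho}(L_0)/\kappa$. Convexity gives $\Lambda\le xL_0$, and so

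$$
q\ge c_0(1+L_0)^{K-4}e^{-L_0}.
$$

Because $L_0\ge\log4$, a large enough universal $K$ ensures that $q>8e^{-L_0}=8\sqrt\delta/d$. Then $y>4\sqrt\delta$, and (14) exceeds $\delta$ since $\sqrt\delta\le1/2$. Hence $S^*(\Phi,\delta)\ge S$.

(c) We construct the columns in the $(n-1)$-dimensional space of centered vectors. If $n>pd$, this space contains $pd$ vectors with the positive definite Gram matrix $\big((1-\bar\rho)I_d+\bar\rho\mathbf 1\mathbf 1^\top\big)\otimes I_p$. This gives $\kappa=1$.

For the second construction, fix a centered orthonormal $p$-frame $O_0$. Draw independent uniform orthonormal $p$-frames $O_1,\dots,O_d$ among the centered vectors orthogonal to $O_0$. That space has dimension $n'=n-1-p\ge38(p+\log d)/\eta^2$.

The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$, and $\|O_j^\top O_k\|_{\rm op}$ is at most twice the maximum of $\langle O_jv,O_kw\rangle$ over $v,w$ in the net. A coordinate of a uniform unit vector in $\mathbb R^{n'}$ exceeds $\eta/2$ with probability at most $e^{-n'\eta^2/8}$ (Ball, 1997, Lemma 2.2). Since $d^2\,81^pe^{-n'\eta^2/8}<1$, there are frames with $\|O_j^\top O_k\|_{\rm op}\le\eta$ for all $1\le j<k\le d$.

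Define $\rho_0\in[0,1)$ by $1-\rho_0=(1-\bar\rho)/(1-\eta)$, and set

$$
U_j=\sqrt{\rho_0}\,O_0+\sqrt{1-\rho_0}\,O_j.
$$

Then $U_j^\top U_j=I$. For $j\ne k$, the singular values of $U_j^\top U_k$ are within $(1-\rho_0)\eta$ of $\rho_0$, which is the required interval. ∎

### B.3 Standard estimators

**Proof of Proposition 7.** Split $\{2,\dots,p\}$ into sets $T_0,T_1$ of equal size. Choose centered $U_1,U_2$ with $U_1^\top U_2=\Sigma=\operatorname{diag}(\rho_t)$, where $\rho_t=0$ on $T_0$ and $\rho_t=\sqrt{1-1/p}$ elsewhere. Let $Y=U_1\vartheta+\xi$, and let $\mathbf e$ be the first standard basis vector of $\mathbb R^p$.

(a) Take $\vartheta=p^3\mathbf e$ and $R=p^{3/4}/11$. The variables $\zeta_t=\langle\xi,e_t'\rangle$ are independent standard Gaussians. With probability tending to one,

$$
\|U_1^\top\xi\|\le2\sqrt p,\qquad|\zeta_1|\le p^{1/8},\qquad\|\zeta_{T_0}\|,\|\zeta_{T_1}\|\ge\sqrt p/2 .
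$$

We work on this event and take $p$ large.

After rescaling, a Group Lasso solution $(v,w)$ minimizes $\frac12\|Y-U_1v-U_2w\|^2+\nu(\|v\|+\|w\|)$ for some $\nu\ge0$. Suppose that $\|v-\vartheta\|\le R$ and $\|w\|\le R$. The optimality conditions provide $z',z$ in the unit ball, with $v=\|v\|z'$ and $w=\|w\|z$, such that

$$
\nu z'=U_1^\top\xi-(v-\vartheta)-\Sigma w,\qquad\nu z=U_2^\top\xi-\Sigma(v-\vartheta)-w .
$$

Since $v\ne0$, we have $\|z'\|=1$, so $\nu\le2\sqrt p+2R\le3R$. Also $\|z'-\mathbf e\|\le2R/p^3$, which gives $\nu\|z'-\mathbf e\|\le p^{-3/2}$. Eliminating $v$ from the two conditions yields

$$
\nu z_t+s_t^2w_t=s_t\zeta_t+\nu\rho_tz'_t .
$$

We apply this on $\{1\}$, $T_1$ and $T_0$ in turn, using $1-\rho\le1/p$:

$$
\begin{aligned}
\nu(1-z_1)&\le3R/p+p^{-3/2}+R/p+p^{-3/8}\le5R/p,\\
\nu\|z_{T_1}\|&\ge1/2-R/p-p^{-3/2}\ge1/3,\\
\|z_{T_0}\|&=\|\zeta_{T_0}\|/(\nu+\|w\|)\ge\sqrt p/(8R).
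\end{aligned}
$$

But $\|z_{T_1}\|\|z_{T_0}\|\le(1-z_1^2)/2\le1-z_1$. Hence $\sqrt p/(24R)\le5R/p$, that is, $R^2\ge p^{3/2}/120$. This contradicts $R^2=p^{3/2}/121$.

(b) Take $\vartheta=p^{3/4}\mathbf e$. Best subset selection chooses the wrong group when $\Delta=\|U_1^\top Y\|^2-\|U_2^\top Y\|^2$ is negative. Its rescaled error is then at least $p^{3/4}$.

The planes spanned by $e_t,f_t$ with $t\notin T_0$ contribute to $\Delta$ a quadratic form with eigenvalues $\pm p^{-1/2}$, mean $\sqrt p$ and variance $O(\sqrt p)$. The other planes contribute the difference of two independent $\chi^2_{(p-1)/2}$ variables. Thus $\Delta/\sqrt p$ converges in distribution to $\mathcal N(1,2)$, which is negative with probability greater than $1/5$. ∎

## C Probability Results

**Lemma 9.** *For $A,B\ge0$, let $Q_\pm$ be the law of $\omega(A,\pm B)+\xi$, where $\omega$ is a uniform sign and $\xi\sim\mathcal N(0,I_2)$ is independent of it. Then $\mathrm{KL}(Q_+\|Q_-)\le2A^2B^2$.*

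*Proof.* The two laws have the same marginals. Let $(X,Z)$ follow the product of these marginals. With respect to that product, $Q_\pm$ has density $1\pm T$, where $T=\tanh(AX)\tanh(BZ)$ is symmetrically distributed. Hence

$$
\mathrm{KL}(Q_+\|Q_-)=\mathbb E\Big[(1+T)\log\frac{1+T}{1-T}\Big]=2\,\mathbb E[T\operatorname{artanh}T].
$$

Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\operatorname{artanh}|T|\le|\tanh(AX)|\,|BZ|\le|AX|\,|BZ|$. The divergence is therefore at most

$$
2\,\mathbb E[AX\tanh(AX)]\,\mathbb E[BZ\tanh(BZ)].
$$

For a standard Gaussian $g$, we have $\mathbb E[X\tanh(AX)]=e^{-A^2/2}\,\mathbb E[g\sinh(Ag)]=A$. The same computation for $Z$ finishes the proof. ∎

The last lemma says that the Chernoff bound for a Gaussian quadratic is tight up to a polynomial in its exponent, whatever the dimension. The proof starts from Cramér's change of measure. It uses two standard facts about the standard Gaussian measure:

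- *Hypercontractivity:* $\mathbb EW^4\le81(\mathbb EW^2)^2$ for polynomials $W$ of degree at most two (O'Donnell, 2014, Chs. 9 and 11).
- *The Poincaré inequality:* $\operatorname{Var}G\le\mathbb E\|\nabla G\|^2$ for locally Lipschitz $G$ (Boucheron et al., 2013, Sec. 3.7).

**Lemma 10.** *There is a universal $c_0>0$ with the following property. Let $W$ be a nonconstant polynomial of degree at most two in a standard Gaussian vector $\xi$. If $\mathbb Ee^{-W}=e^{-\Lambda}<\infty$ and $\mathbb E[We^{-W}]=0$, then $\Lambda\ge0$ and*

$$
\mathbb P(W<0)\ge c_0(1+\Lambda)^{-4}e^{-\Lambda}.
$$

*Proof.* The probability measure $dQ=e^{\Lambda-W}d\mathbb P$ is a nondegenerate Gaussian, and $\mathbb E_QW=0$. After a rotation, $\xi_l=m_l+\sqrt{\tau_l}\,g_l$ under $Q$, with $g$ standard Gaussian. Writing $h(\tau)=\tau-1-\log\tau$, we obtain

$$
\Lambda=\mathrm{KL}(Q\|\mathbb P)=\frac12\sum_l\big(m_l^2+h(\tau_l)\big),\qquad-W=\sum_l\Big(m_l\sqrt{\tau_l}\,g_l+\frac{\tau_l-1}2(g_l^2-1)\Big).
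$$

Since $h(\tau)\ge\tau/2-1$, every $\tau_l$ is at most $2+4\Lambda$. Moreover, $h(\tau)=\int_1^\tau\frac{x-1}x\,dx\ge\frac{(\tau-1)^2}{2\max\{1,\tau\}}$. Therefore

$$
v:=\mathbb E_QW^2=\sum_l\Big(m_l^2\tau_l+\frac{(\tau_l-1)^2}2\Big)\le2\Lambda(2+4\Lambda)\le8(1+\Lambda)^2.
$$

Hölder's inequality gives $v\le(\mathbb E_Q|W|)^{2/3}(\mathbb E_QW^4)^{1/3}$, so $\mathbb E_Q|W|\ge\sqrt v/9$ by hypercontractivity. The positive and negative parts of $W$ each have mean at least $\sqrt v/18$. By Cauchy–Schwarz, both $Q(W>0)$ and $Q(W<0)$ are at least $c_1=1/324$.

Each partial derivative of $W$ in $g$ is Gaussian, so its fourth moment is at most three times the square of its second moment. Minkowski's inequality then gives

$$
(\mathbb E_Q\|\nabla_gW\|^4)^{1/2}\le\sqrt3\,\mathbb E_Q\|\nabla_gW\|^2\le2\sqrt3\,v\le4v.
$$

Let $z=Q(-1<W<0)$ and $G=\min\{1,\max\{0,-W\}\}$. If $z<c_1/2$, then $Q(G=0)\ge c_1$ and $Q(G=1)\ge c_1/2$, so $\operatorname{Var}_QG\ge c_1^2/2$. The Poincaré and Cauchy–Schwarz inequalities give

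$$
\frac{c_1^2}2\le\mathbb E_Q\big[\|\nabla_gW\|^2\mathbf 1\{-1<W<0\}\big]\le4v\sqrt z .
$$

In either case, $z\ge\min\{c_1/2,\ c_1^4/(64v^2)\}\ge c_1^4/\big(4096(1+\Lambda)^4\big)$. Finally,

$$
\mathbb P(W<0)\ge\mathbb E_Q\big[e^{W-\Lambda}\mathbf 1\{-1<W<0\}\big]\ge e^{-1-\Lambda}z ,
$$

which proves the lemma with $c_0=c_1^4/(4096e)$. ∎
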